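# The Convergence Rate of the Multiplier in SQP Methods: A Counterexample and a Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an SQP method for equality constrained optimization under the standard smoothness, regularity and second-order assumptions, with bounded Hessian approximations whose inverses are also bounded. The main theorem of Chiang and Tapia (1989) asserts that, if the variable $x$ and the pair $(x,\lambda)$ converge $q$-superlinearly, then the $q_1$ factor of the multiplier $\lambda$ is $0$ or $\infty$. **This theorem is false, so no simpler proof of it can be given.** We exhibit a quadratic program in two variables on which the factor is $1/2$, and we locate the error in the original proof.

We then give a short proof of a corrected theorem and show that it is sharp. On any such problem with fewer constraints than variables, and with the Hessian approximations otherwise unrestricted, the multiplier sequences that occur are, up to finitely many terms, exactly the $r$-superlinearly convergent ones. Finally, we construct problems and starting data for which the SQP Newton, Broyden, PSB, DFP and BFGS methods give the multiplier any prescribed $q_1$ factor in $(0,\infty)$.

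**Key words:** SQP method, Lagrange multiplier, secant method, superlinear convergence, counterexample

# 1 Introduction

Our subject is the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$, $m\ge1$. Its Lagrangian is $\ell(x,\lambda)=f(x)+\lambda^Th(x)$. We study the following iteration.

ALGORITHM (SQP Method): For $k=0,1,\dots$, solve

$$B_ks_k+\nabla_x\ell(x_k,\lambda_{k+1})=0, \tag{1.2}$$

$$\nabla h(x_k)^Ts_k+h(x_k)=0 \tag{1.3}$$

for $s_k$ and $\lambda_{k+1}$. Then set $x_{k+1}=x_k+s_k$ and $B_{k+1}=\mathbb B(x_k,s_k,\lambda_{k+1},B_k)$.

For symmetric $B_k$, (1.2)–(1.3) are the optimality conditions of the usual quadratic subproblem. Solving them for $\lambda_{k+1}$ and $x_{k+1}$ gives the formulas (2.1)–(2.2) with which Chiang and Tapia (1989) work. Like those authors, we leave the rule $\mathbb B$ arbitrary unless a method is named. In particular, when the $x_k$ are distinct, every sequence $\{B_k\}$ comes from some rule.

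Let $|\cdot|$ be the Euclidean norm or its induced matrix norm. If $z_k\to z_*$ and $z_k\ne z_*$ for large $k$, the $q_1$ *factor* of $\{z_k\}$ is

$$\limsup_{k\to\infty}\frac{|z_{k+1}-z_*|}{|z_k-z_*|}.$$

Convergence is *$q$-superlinear* when this factor vanishes. A sequence converges *$r$-superlinearly* to $z_*$ when $|z_k-z_*|\le c_k$ for some positive numbers $c_k$ with $c_{k+1}/c_k\to0$.

For the pair $(x,\lambda)$, $q$-superlinear convergence is characterized by the criterion of Dennis and Moré (1974). For the variable $x$, it was characterized by Boggs, Tolle and Wang (1982) and by Fontecilla, Steihaug and Tapia (1987). Chiang and Tapia (1989) took up the multiplier. In addition to assumptions A1–A4, listed in Section 2, they impose the following hypothesis.

**(H)** The sequences $\{x_k\}$ and $\{(x_k,\lambda_k)\}$ converge $q$-superlinearly, and $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded.

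Their Theorem 5.1, which they identify as their main result, draws two conclusions.

**(D)** The $q_1$ factor of $\{\lambda_k\}$ is either $0$ or $\infty$.

**(E)** $|\lambda_{k+1}-\lambda_*|/|x_{k-1}-x_*|\to0$.

In the copy available to us, the denominator in (E) has the index $k+1$. We take this to be a misprint, because (E) is deduced from their Theorem 4.1, where the index is $k-1$. We treat both readings. Their Theorem 5.2(iv) asserts (D) for the Broyden, PSB, DFP and BFGS methods started near the solution.

We show that (E) is true and that (D) is false, both in general and for these four methods. We know of no other proof of (D) and of no earlier counterexample. The closest examples known to us concern the variable. Byrd (1985) showed that SQP need not be one-step superlinear when the Hessian approximation is exact only on the tangent space. Wu, Wang and Hu (2026) constructed a stabilized SQP sequence in which the pair converges $q$-quadratically while the error in $x$ increases infinitely often.

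Our examples build on an observation in Section 6 of Chiang and Tapia (1989): a multiplier estimate can be unusually accurate at one step without the next step benefiting. They used it to explain why the factor can be infinite. The same mechanism produces every finite factor.

Section 2 contains the assumptions and one estimate. Section 3 gives the counterexample and identifies the faulty step. Section 4 proves the corrected theorem and its converse. Section 5 treats the Newton and secant methods, and Section 6 summarizes. No result of Chiang and Tapia is used in our proofs.

# 2 Preliminaries

Let $x_*$ be a local solution of (1.1) with multiplier $\lambda_*$. Write $h_k=h(x_k)$, $\nabla h_k=\nabla h(x_k)$, $\nabla h_*=\nabla h(x_*)$, $A_*=\nabla_x^2\ell(x_*,\lambda_*)$, and

$$a_k=|x_k-x_*|,\qquad b_k=|\lambda_k-\lambda_*|.$$

The symbol $\sim$ means that the quotient of the two sides tends to $1$. The assumptions are those of Chiang and Tapia.

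- **A1.** Near $x_*$, $f$ and $h$ are of class $C^2$, with second derivatives that are Lipschitz continuous at $x_*$.
- **A2.** The columns of $\nabla h_*$ are linearly independent.
- **A3.** $A_*$ is positive definite on the null space of $\nabla h_*^T$.
- **A4.** The sequence $\{(x_k,\lambda_k)\}$ converges to $(x_*,\lambda_*)$ and, from some index on, is generated by an SQP method with invertible $B_k$.

We use one standard fact, Finsler's lemma (see Bertsekas (1982)): under A3, the matrix

$$A_\rho=A_*+\rho\,\nabla h_*\nabla h_*^T$$

is positive definite for all sufficiently large $\rho$.

**Lemma 2.1** *Assume A1–A4. If $\{B_k\}$ is bounded and $a_{k+1}=O(a_k)$, then $b_{k+1}=O(a_k)$.*

*Proof.* Equation (1.2) can be written

$$\nabla h_k(\lambda_{k+1}-\lambda_*)=-\nabla_x\ell(x_k,\lambda_*)-B_ks_k .$$

The right side is $O(a_k)$, since $\nabla_x\ell(x_*,\lambda_*)=0$ and $|s_k|\le a_k+a_{k+1}$. By A2, the smallest singular value of $\nabla h_k$ is bounded away from zero for large $k$. $\square$

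# 3 A Counterexample

**Theorem 3.1** *There are a problem and an SQP sequence satisfying A1–A4 and (H), with symmetric positive definite $B_k\to A_*$, for which $\{\lambda_k\}$ has $q_1$ factor $1/2$. Hence (D) is false.*

*Proof.* With $x=(u,v)$, consider

$$\text{minimize } \tfrac12(u^2+v^2)\quad\text{subject to } v=0 .$$

Here $x_*=0$, $\lambda_*=0$ and $A_*=I$, and A1–A3 hold. Put $t_k=2^{-2^k}$, so that $t_{k+1}=t_k^2$, and put $\sigma_k=t_k-t_{k+1}$. Define

$$x_k=(t_k,0),\qquad
\lambda_k=\begin{cases}t_{k+1},&k\text{ even},\\ t_k/2,&k\text{ odd},\end{cases}\qquad
B_k=\begin{pmatrix}t_k/\sigma_k&\lambda_{k+1}/\sigma_k\\ \lambda_{k+1}/\sigma_k&1\end{pmatrix}.$$

The step $s_k=(-\sigma_k,0)$ satisfies (1.3). It also satisfies (1.2), because

$$B_ks_k=-(t_k,\lambda_{k+1})=-\nabla_x\ell(x_k,\lambda_{k+1}).$$

Since $0<\lambda_{k+1}\le t_{k+1}\le\sigma_k<t_k$, each $B_k$ is positive definite. Since $t_{k+1}/t_k\to0$, we have $B_k\to I$. Moreover $|x_k|=t_k$ and $t_k\le|(x_k,\lambda_k)|\le2t_k$. Thus A4 and (H) hold.

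Finally, $\lambda_{k+1}/\lambda_k$ equals $1/2$ for even $k$, and equals $2t_k^3\to0$ for odd $k$. $\square$

In this example $b_k/a_k=1/2$ for odd $k$. So (E) is also false if it is read with the index $k+1$ in the denominator.

The example shows where the original proof fails. That proof introduces averaged Hessians $\Gamma_k\to A_*$ and the vectors

$$w_k=(x_k-x_*)-(I-B_{k-1}^{-1}\Gamma_{k-1})(x_{k-1}-x_*)=-B_{k-1}^{-1}\nabla h_{k-1}(\lambda_k-\lambda_*).$$

It studies $|w_{k+1}|/|w_k|$ along a subsequence on which $b_k/a_k\to0$. The first equality in its display (5.10) drops $x_{k+1}-x_*$ from the numerator and $x_k-x_*$ from the denominator. But on this subsequence $|w_k|=O(b_k)=o(a_k)$, so the term dropped from the denominator is much larger than the denominator itself.

In our example, the even indices form such a subsequence and $|w_k|\sim\lambda_k$. Along them,

$$\frac{|w_{k+1}|}{|w_k|}\to\frac12,\qquad\text{whereas}\qquad
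\frac{|w_{k+1}-x_{k+1}|}{|w_k-x_k|}=O\!\left(\frac{t_{k+1}}{t_k}\right)\to0 .$$

These are the two limits that their (5.10) declares equal.

# 4 What $(x,\lambda)$ and $x$ Imply for $\lambda$

The next theorem replaces Theorem 5.1 of Chiang and Tapia. It does not require a bound on $\{B_k^{-1}\}$. Statements (i), (ii) and (iv) are essentially theirs (see their Section 6, Theorem 4.1 and inequality (5.2)), and we give a direct proof.

**Theorem 4.1** *Assume A1–A4. Let $\{B_k\}$ be bounded, and let $\{x_k\}$ and $\{(x_k,\lambda_k)\}$ converge $q$-superlinearly. Then*

(i) *$\{\lambda_k\}$ converges $r$-superlinearly;*

(ii) *$b_{k+1}=o(a_{k-1})$, that is, (E) holds.*

*If in addition $\lambda_k\neq\lambda_*$ for large $k$, then*

(iii) *$\liminf_k b_{k+1}/b_k=0$, so $\{\lambda_k\}$ converges $q$-superlinearly whenever $b_{k+1}/b_k$ has a limit;*

(iv) *$\{\lambda_k\}$ converges $q$-superlinearly or $\limsup_k a_k/b_k=\infty$.*

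*Proof.* Lemma 2.1 and the convergence of the pair give a constant $C$ and numbers $\epsilon_k\to0$ such that, for large $k$,

$$b_k\le Ca_{k-1},\qquad b_{k+1}\le\epsilon_k(a_k+b_k). \tag{4.1}$$

The first inequality gives (i). Substituting it into the second gives (ii). Dividing the second by $b_k$ gives (iv).

If (iii) failed, the successive quotients of the positive sequence $b_k/a_{k-1}$ would tend to infinity, since $a_{k-1}/a_k\to\infty$. This contradicts the first inequality. $\square$

We now show that (i) is all that (H) implies about the sequence $\{\lambda_k\}$ by itself, even when the problem is fixed in advance. The statement is in the spirit of the prescribed convergence curves that Greenbaum, Pták and Strakoš (1996) constructed for GMRES.

**Theorem 4.2** *Fix a problem satisfying A1–A3 with $m<n$. For a sequence $\{\lambda_k\}\subset\mathbb R^m$, conditions (i) and (ii) are equivalent.*

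(i) *$\{\lambda_k\}$ converges $r$-superlinearly to $\lambda_*$.*

(ii) *There are $\{x_k\}$ and $\{B_k\}$ such that A4 and (H) hold.*

*In (ii), the $B_k$ may be taken symmetric positive definite and convergent to $A_\rho$, for any $\rho\ge0$ such that $A_\rho$ is positive definite.*

*Proof.* Theorem 4.1 shows that (ii) implies (i). Conversely, let $b_k\le c_k$, where $c_k>0$ and $c_{k+1}/c_k\to0$. Put $t_0=c_0$ and $t_{k+1}=\max\{c_{k+1},\,t_k/(k+1)\}$. Then

$$b_k\le t_k,\qquad
\frac{t_{k+1}}{t_k}\le\max\Big\{\frac{c_{k+1}}{c_k},\frac1{k+1}\Big\}\to0,\qquad
\frac{t_k^2}{t_{k+1}}\le(k+1)t_k\to0 . \tag{4.2}$$

*The variables.* Since $m<n$, there is a unit vector $z$ with $\nabla h_*^Tz=0$. Put $\bar x_k=x_*+t_kz$. Start at $x_K=\bar x_K$, with $K$ to be chosen, and let $x_{k+1}$ be the projection of $\bar x_{k+1}$ onto the linearized constraints:

$$x_{k+1}=\bar x_{k+1}-\nabla h_k(\nabla h_k^T\nabla h_k)^{-1}\big[h_k+\nabla h_k^T(\bar x_{k+1}-x_k)\big].$$

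Then (1.3) holds. The bracket equals

$$h_k-\nabla h_k^T(x_k-x_*)+t_{k+1}(\nabla h_k-\nabla h_*)^Tz .$$

By A1 and A2, there are therefore $R,C>0$ such that, whenever $a_k\le R$, the point $x_{k+1}$ is defined and

$$|x_{k+1}-\bar x_{k+1}|\le C(a_k^2+t_{k+1}a_k).$$

By (4.2), we can choose $K$ so that $2t_k\le R$ and $6Ct_k^2\le t_{k+1}\le t_k$ for all $k\ge K$. Induction gives $a_k\le2t_k$ and $|x_{k+1}-\bar x_{k+1}|\le6Ct_k^2$ for $k\ge K$. Using (4.2) again,

$$x_k-x_*=t_kz+o(t_k),\qquad s_k=-t_kz+o(t_k). \tag{4.3}$$

Thus $a_k\sim t_k$ and $b_k\le t_k$. Hence $\{x_k\}$ and $\{(x_k,\lambda_k)\}$ converge $q$-superlinearly, and the $x_k$ are eventually distinct.

*The matrices.* From (4.3) and $b_{k+1}=o(t_k)$ we obtain

$$\nabla_x\ell(x_k,\lambda_{k+1})=t_kA_*z+o(t_k).$$

Since $A_\rho z=A_*z$, the residual $r_k=-\nabla_x\ell(x_k,\lambda_{k+1})-A_\rho s_k$ is $o(|s_k|)$. For large $k$, apply the symmetric correction of Powell (1970):

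$$B_k=A_\rho+\frac{r_ks_k^T+s_kr_k^T}{s_k^Ts_k}-\frac{(r_k^Ts_k)\,s_ks_k^T}{(s_k^Ts_k)^2}.$$

Then $B_ks_k=A_\rho s_k+r_k$, which is (1.2). Also $|B_k-A_\rho|\le3|r_k|/|s_k|\to0$. So, for large $k$, the $B_k$ are positive definite and bounded, with bounded inverses. $\square$

**Corollary 4.1** *On every problem satisfying A1–A3 with $m<n$, every $\delta\in[0,\infty]$ is the $q_1$ factor of $\{\lambda_k\}$ for some SQP sequence satisfying A4 and (H).*

*Proof.* Let $\delta_j$ be $1/(j+1)$, $\delta$ or $j+1$, according as $\delta=0$, $0<\delta<\infty$ or $\delta=\infty$. Choose $\lambda_k$ with $b_{2j}=2^{-j^2}$ and $b_{2j+1}=\delta_jb_{2j}$. Then $b_{2j+1}/b_{2j}\to\delta$ and $b_{2j+2}/b_{2j+1}\to0$. Since $b_k=O\big(k\,2^{-(k-1)^2/4}\big)$, Theorem 4.2 applies. $\square$

# 5 The Newton and Secant Methods

So far we have been free to choose the matrices. We now show that (D) also fails when the standard rules choose them. The first example uses the textbook fact that Newton's method for minimizing $\sqrt{1+w^2}$ is the map $w\mapsto-w^3$.

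**Theorem 5.1** *Let $0<\delta<\infty$. There are a real analytic problem satisfying A1–A3, and starting points arbitrarily close to its solution, for which the SQP Newton method, $B_k=\nabla_x^2\ell(x_k,\lambda_k)$, satisfies A4 and (H) and gives $\{\lambda_k\}$ the $q_1$ factor $\delta$.*

*Proof.* Let $x=(u,w,v)$, $h(x)=v$ and $c=4/(5\delta)$. For $|u|<1$ put

$$f(x)=-\sqrt{1-u^2}+\sqrt{1+w^2}+\tfrac12v^2+v\,g(u,w),\qquad g(u,w)=(u+w)^2+cu^6 .$$

Then $x_*=0$, $\lambda_*=0$ and $A_*=I$. Start at $x_0=(t,t,0)$ with $t>0$ small.

By (1.3), $v_k=0$ for all $k$. The first two rows of (1.2) give $u_{k+1}=u_k^3$ and $w_{k+1}=-w_k^3$, so $w_k=(-1)^ku_k$. In particular $(u_k+w_k)(u_k^3-w_k^3)=0$. The third row therefore gives

$$\begin{aligned}
\lambda_{k+1}&=-g(u_k,w_k)-\nabla g(u_k,w_k)^T(u_k^3-u_k,\,-w_k^3-w_k)\\
&=(u_k+w_k)^2+5cu_k^6-6cu_k^8 .
\end{aligned}$$

Hence $|(x_{k+1},\lambda_{k+1})|=O(|x_k|^2)$ and $B_k\to I$, so A4 and (H) hold.

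For odd $k$ we have

$$\lambda_{k+1}\sim5cu_k^6,\qquad \lambda_{k+2}\sim4u_k^6,\qquad \lambda_{k+3}\sim5cu_k^{54}.$$

The successive quotients thus tend alternately to $4/(5c)=\delta$ and to $0$. $\square$

We turn to the secant methods. Omitting the index $k$, write

$$y=\nabla_x\ell(x_{k+1},\lambda_{k+1})-\nabla_x\ell(x_k,\lambda_{k+1}),\qquad r=y-Bs.$$

The four updates (see Dennis and Schnabel (1983)) are

$$\begin{aligned}
\text{Broyden:}\quad&B_{k+1}=B+\frac{rs^T}{s^Ts},\\
\text{PSB }(e=s)\text{ and DFP }(e=y)\text{:}\quad&B_{k+1}=B+\frac{re^T+er^T}{e^Ts}-\frac{(r^Ts)\,ee^T}{(e^Ts)^2},\\
\text{BFGS:}\quad&B_{k+1}=B+\frac{yy^T}{y^Ts}-\frac{Bss^TB}{s^TBs}.
\end{aligned}$$

Each satisfies $B_{k+1}s_k=y_k$. For the last three, $B_0$ ranges over the symmetric matrices.

One problem will serve for all four methods. Fix $0<\delta<\infty$ and an integer $N\ge2$. Let $\tau=(1+\sqrt5)/2$ and $M=1+\tau^2N$. For $|u|<1$ define

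$$p(u)=\frac u{1-u},\qquad
\gamma(u)=\begin{cases}u^N,&u\ge0,\\ |u|^M/\delta,&u<0,\end{cases}\qquad g(u)=p(u)\gamma(u).$$

With $x=(u,v)$, the problem is

$$\text{minimize } -u-\log(1-u)+\tfrac12v^2+v\,g(u)\quad\text{subject to } v=0 . \tag{5.1}$$

The function $u\gamma(u)$ is $u^{N+1}$ for $u\ge0$ and $-|u|^{M+1}/\delta$ for $u<0$. So the objective is $C^N$, with locally Lipschitz derivatives of order $N$. We have $x_*=0$, $\lambda_*=0$ and $A_*=I$, and A1–A3 hold.

The next lemma rests on the classical fact that the secant iteration for a linear fractional function can be solved exactly. For a function $\phi$, write

$$[\phi]_k=\frac{\phi(u_k)-\phi(u_{k-1})}{u_k-u_{k-1}} .$$

**Lemma 5.1** *In problem (5.1), let $x_{k-1}=(u_{k-1},0)$ and $x_k=(u_k,0)$ be distinct, with $|u_{k-1}|,|u_k|<1$, and let $B_ks_{k-1}=y_{k-1}$. Then the first column of $B_k$ is $([p]_k,[g]_k)$, and (1.2)–(1.3) determine*

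$$x_{k+1}=(u_{k-1}u_k,\,0),\qquad \lambda_{k+1}=u_{k-1}u_k\,[\gamma]_k . \tag{5.2}$$

*Proof.* The first claim follows from $\nabla f(u,0)=(p(u),g(u))$. By (1.3), $s_k=(\sigma,0)$ for some $\sigma$, and (1.2) reads

$$p(u_k)+[p]_k\sigma=0,\qquad -\lambda_{k+1}=g(u_k)+[g]_k\sigma .$$

Since $[p]_k=1/\big((1-u_{k-1})(1-u_k)\big)$, the first equation gives $\sigma=-u_k(1-u_{k-1})$. Hence $u_{k+1}=u_{k-1}u_k$.

Insert the product rule $[g]_k=[p]_k\gamma(u_k)+p(u_{k-1})[\gamma]_k$ into the second equation and use the first. This leaves $-\lambda_{k+1}=p(u_{k-1})\,\sigma\,[\gamma]_k=-u_{k-1}u_k[\gamma]_k$. $\square$

**Theorem 5.2** *Apply the SQP Broyden, PSB, DFP or BFGS method to problem (5.1). There is an open set of starting data $(x_0,B_0)$ for which the method is well defined, satisfies A4 and (H), and gives $\{\lambda_k\}$ the $q_1$ factor $\delta$. This set contains $((u_0,0),A_*)$ for all sufficiently small $u_0\ne0$. Hence Theorem 5.2(iv) of Chiang and Tapia is false.*

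*Proof.* *The starting data.* Fix a small $\eta>0$. Consider the data for which the denominators in the first update are nonzero and

$$|x_0|,\ |B_0-I|,\ |B_1-I|<\eta,\qquad -\eta<u_1<0,\qquad 0<|u_2|<|u_1| .$$

By continuity, these data form an open set. If $x_0=(u_0,0)$ and $B_0=I$, then $u_1=-u_0^2/(1-u_0)$, and Lemma 5.1 gives $u_2=u_0u_1$. Moreover $y_0-s_0=o(|s_0|)$ as $u_0\to0$, so $B_1\to I$. Thus the set contains $((u_0,0),I)$ for all small $u_0\ne0$.

*Verification of A4 and (H).* By (1.3), $v_k=0$ for $k\ge1$. Let $(\alpha_k,\beta_k)$ be the first column of $B_k$, and let $d_k$ be its $(2,2)$ entry. By induction and Lemma 5.1, for $k\ge2$,

$$\alpha_k=[p]_k>0,\qquad \beta_k=[g]_k,\qquad u_{k+1}=u_{k-1}u_k,\qquad 0<|u_{k+1}|<\eta|u_k| .$$

The induction continues because, for $k\ge1$, the quantities $s_k^Ts_k$, $y_k^Ts_k=[p]_{k+1}|s_k|^2$ and $s_k^TB_ks_k=\alpha_k|s_k|^2$ are positive.

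Since $p'(0)=1$ and $g'(0)=0$, we have $|\alpha_k-1|+|\beta_k|=O(|u_{k-1}|)$ for $k\ge2$. Here and in the rest of this step, the constants are independent of $k$ and of small $\eta$. In particular, $\sum_{k\ge1}\beta_k^2=O(\eta^2)$.

For $k\ge1$, the Broyden update leaves the second column unchanged. The other three updates preserve symmetry, and

$$d_{k+1}-d_k=\begin{cases}
0&\text{(PSB)},\\[2pt]
2(\beta_{k+1}-\beta_k)\beta_{k+1}/\alpha_{k+1}-(\alpha_{k+1}-\alpha_k)\beta_{k+1}^2/\alpha_{k+1}^2&\text{(DFP)},\\[2pt]
\beta_{k+1}^2/\alpha_{k+1}-\beta_k^2/\alpha_k&\text{(BFGS)}.
\end{cases}$$

Each of these is $O(\beta_k^2+\beta_{k+1}^2)$. So in all four cases $|B_k-I|=O(\eta)$, and $|B_k-I|\le1/2$ for every $k$ if $\eta$ is small enough.

Since $\gamma$ is Lipschitz, (5.2) gives $\lambda_k=O(|u_k|)$. Together with $u_{k+1}/u_k=u_{k-1}\to0$, this proves A4 and (H).

*The $q_1$ factor.* Since $u_1<0$ and $u_{k+1}=u_{k-1}u_k$, the signs of the $u_k$ repeat in the pattern $-,-,+$. Put $\theta_k=\log|u_{k+1}|-\tau\log|u_k|$. The identity $\tau^2=\tau+1$ gives $\theta_k=(1-\tau)\theta_{k-1}$ for $k\geq2$. Therefore $\theta_k\to0$, that is, $|u_{k+1}|\sim|u_k|^\tau$.

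Let $k\to\infty$ through the indices for which $u_k$ and $u_{k+1}$ are both negative, and put $t=|u_k|$. Then

$$\gamma(u_k)=\frac{t^M}\delta,\qquad
\gamma(u_{k+1})\sim\frac{t^{\tau M}}\delta,\qquad
\gamma(u_{k+2})\sim t^{\tau^2N}=t^{M-1},\qquad
\gamma(u_{k+3})\sim\frac{t^{\tau^3M}}\delta .$$

By (5.2) and $u_{j+1}=o(|u_j|)$,

$$|\lambda_{j+2}|=(1+o(1))\,|u_{j+1}|\,|\gamma(u_{j+1})-\gamma(u_j)| .$$

Take $j=k,k+1,k+2$, and use $\tau^2-1=\tau$ and $\tau^3-1=2\tau$. This gives

$$|\lambda_{k+2}|\sim\frac{t^{M+\tau}}\delta,\qquad
|\lambda_{k+3}|\sim t^{M+\tau},\qquad
|\lambda_{k+4}|\sim t^{M+2\tau}.$$

The first relation, with $k+3$ in place of $k$, gives $|\lambda_{k+5}|\sim t^{\tau^3(M+\tau)}/\delta$. This is $o(t^{M+2\tau})$ because $\tau^3>2$. So the three successive quotients in each period tend to $\delta$, $0$ and $0$. $\square$

# 6 Summary and Concluding Remarks

The dichotomy in Theorem 5.1 of Chiang and Tapia (1989) is false, already for a strictly convex quadratic program with $B_k\to A_*$. Their proof discards a term from a denominator in exactly the case where that term almost cancels the one retained.

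The estimate (E) and the $r$-superlinear convergence of the multiplier remain valid, and both follow from the two inequalities (4.1). When $m<n$ and the update rule is unrestricted, Theorem 4.2 shows that the hypotheses impose no further asymptotic restriction on the multiplier sequence.

Restricting attention to the standard methods does not restore the dichotomy. Our Newton example is analytic but uses special starting points. Our secant example works on an open set of starting data and has any prescribed finite smoothness, but it is not analytic. Neither example says how often this behavior occurs in computation. Both support the closing judgment of Chiang and Tapia that $q$-rates are poorly suited to measuring the convergence of the multiplier.
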